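# On the Region of Global Convergence of the Convex Acceleration of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the pairs $(m,M)$ for which the convex acceleration of Newton's method (super-Halley method) converges from every starting point, for every real function $f$ that has a zero and satisfies $f'>0$, $f''>0$, $m\le f'f'''/f''^2\le M$ on a maximal interval. For $m\le0$, the answer is explicit, and convergence holds throughout the class as soon as the iterates always exist. For $m>0$, two-cycles appear, and the boundary is given implicitly by elementary inequalities in four unknowns. In particular, the method computes $n$th roots, $n\ge2$, from every positive starting point if and only if $n\le11$.

**Key Words.** Nonlinear equations, super-Halley method, degree of logarithmic convexity, global convergence, comparison functions.

## 1. Introduction

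Let $f$ be an increasing convex function, and let $s$ be the root of

$$f(t)=0. \tag{1}$$

In terms of the degree of logarithmic convexity $L_f=ff''/f'^2$ (Ref. 1), the convex acceleration of Newton's method (Refs. 2 and 3) approximates $s$ by

$$t_{n+1}=G(t_n),\qquad G(t)=t-\frac{f(t)}{f'(t)}\left[1+\frac{L_f(t)}{2(1-L_f(t))}\right]. \tag{2}$$

Ezquerro and Hernández (Ref. 4) arranged their study of (2) according to the minimum $m$ and the maximum $M$ of $L_{f'}=f'f'''/f''^2$. They obtained convergence when $M\le0$ and $L_f<1$. To cover the rest of the half-plane $m\le M$, they added the hypothesis $|L_f|\le1/k$, with $k$ large enough in terms of $m$ and $M$. This hypothesis confines the iteration to a neighborhood of $s$. We ask which part of the half-plane needs no such restriction.

For real $m\le M$, let $\mathscr C(m,M)$ be the class of functions $f$, each defined on an open interval $J$, such that:

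(C1) $f\in C^2(J)$, $f''$ is locally Lipschitz, $f'>0$, $f''>0$, and $f$ has a zero $s$;

(C2) $m\le L_{f'}\le M$ almost everywhere;

(C3) $f'(J)=(0,\infty)$.

Condition (C3) says that $J$ is maximal. A function satisfying (C1) and (C2) on a compact interval extends to a member of the class by keeping $L_{f'}$ constant outside that interval.

Let $\mathscr E$ be the set of pairs $(m,M)$ for which the sequence (2) exists and stays in $J$, for all $f\in\mathscr C(m,M)$ and all $t_0\in J$. Let $\mathscr R\subset\mathscr E$ be the set of pairs for which, in addition, it always converges to $s$. For $M<1$, we put

$$p=1/(1-m),\qquad q=1/(1-M), \tag{3}$$

and we use $(p,q)$ and $(m,M)$ interchangeably.

We prove that, for $0<M<1$, a pair belongs to $\mathscr E$ if and only if

$$(p+1)(q-p)^q\le q\left(\frac{q^2+1}{2q}\right)^{q+1}. \tag{4}$$

This condition has the form $m\ge\mu(M)$. There are two constants, $M_0\approx0.762$, defined by $\mu(M_0)=0$, and $M_1\in(9/10,10/11)$, such that:

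(I) if $M\le0$, then $(m,M)\in\mathscr R$;

(II) if $0<M\le M_0$, then $(m,M)\in\mathscr R$ if and only if (4) holds;

(III) if $M_0<M<M_1$, then $(m,M)\in\mathscr R$ if and only if $m>\nu(M)$, where $\mu(M)<\nu(M)<M$;

(IV) if $M\ge M_1$, then $(m,M)\notin\mathscr R$.

We have no closed formula for $\nu$. We characterize it by a system of inequalities, and we find the exact exponential rate at which $\nu-\mu$ vanishes at $M_0$. Among the consequences, each of the conditions $|L_{f'}|\le2/3$ and $0\le L_{f'}\le3/4$ gives global convergence under (C1) and (C3), while $0\le L_{f'}\le4/5$ does not.

Further sufficient conditions for this and related methods appear in Refs. 3, 5, and 6, and the complex dynamics of the Chebyshev–Halley family for $z^n+c$ is studied in Ref. 7. We know of no earlier necessary and sufficient condition in terms of $m$ and $M$. Functions that saturate a differential inequality piece by piece have been used in the worst-case analysis of Newton-type methods by Hildebrand (Ref. 8) and by Rubbens, Bousselmi, Hendrickx, and Glineur (Ref. 9). Our comparison functions are of that kind. The reduction of convergence to the absence of two-cycles goes back to Coppel (Ref. 10).

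## 2. Comparison Functions for Scalar Nonlinear Equations

The class $\mathscr C(m,M)$ grows with the interval $[m,M]$. Hence, membership in $\mathscr E$ or $\mathscr R$ is preserved when this interval shrinks. We refer to this fact as *inclusion*.

Put $u=f/f'$ and $\rho=f'/f''$, so that $L_f=u/\rho$. Almost everywhere,

$$\rho'=1-L_{f'},\qquad \rho L_f'=1-(2-L_{f'})L_f. \tag{5}$$

Where $L_f<1$, the function $G$ is locally Lipschitz and, as in Ref. 4,

$$G'=\frac{L_f^2\,(L_f-L_{f'})}{2(1-L_f)^2}. \tag{6}$$

We also have

$$G(t)=t-S(u(t),\rho(t)),\qquad S(u,\rho)=\frac u2\left(1+\frac{\rho}{\rho-u}\right). \tag{7}$$

For $\rho>0$ and $u<\rho$, the function $S$ is homogeneous of degree one, has the sign of $u$, and is strictly increasing and convex in $u$. Finally,

$$u(t)=\int_s^t\exp\left(-\int_v^t\frac{dw}{\rho(w)}\right)dv. \tag{8}$$

Thus, on either side of $s$, increasing $\rho$ pointwise between $s$ and $t$ cannot decrease $u(t)$.

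We begin with two lemmas.

**Lemma 2.1.** Let $M<1$ and $f\in\mathscr C(m,M)$. Then, $J=(a,\infty)$ with $a$ finite, $\rho(a+)=0$, and $L_f<1$ in $J$.

**Proof.** By (5), $1/q\le\rho'\le1/p$. Since $\rho>0$, the left endpoint $a$ is finite. By (C3), the integral of $1/\rho=(\log f')'$ diverges at both ends of $J$. As $\rho$ increases, this forces $\rho(a+)=0$ and $\sup J=\infty$.

For $t\le s$, we have $L_f(t)\le0$. For $t>s$, inserting $\rho(w)\le\rho(t)-(t-w)/q$ in (8) gives

$$u(t)\le\int_s^t\left(1-\frac{t-v}{q\rho(t)}\right)^q dv\le\frac{q}{q+1}\,\rho(t).\qquad\square$$

We call $(y,x)$ a *crossing pair* if $x,y\in J$ and

$$G(x)\le y<s<x\le G(y).$$

**Lemma 2.2.** Let $M<1$, $f\in\mathscr C(m,M)$, and $G(J)\subset J$. If there is a crossing pair, then $G$ has a two-cycle. Otherwise, (2) converges to $s$ for every $t_0\in J$.

**Proof.** The map $G$ is continuous, $G(t)-t$ has the sign of $s-t$, and $G(t)-s=o(t-s)$ by (6).

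Given a crossing pair, choose $x'\in(s,x]$ with $G(x')=y$. Then, $G(G(x'))\ge x'$, whereas $G(G(t))<t$ for $t$ slightly larger than $s$. So, $G\circ G$ has a fixed point in $(s,x']$, and this point is not fixed by $G$.

Suppose now that there is no crossing pair. A sequence that reaches $s$, or eventually stays on one side of $s$, is eventually monotone and converges to the only fixed point $s$. In the remaining case, let $n_1<n_2<\cdots$ be the indices $n$ for which $t_n$ and $t_{n+1}$ lie on opposite sides of $s$. Between these changes of side, the sequence moves toward $s$.

If $t_{n_i}>s$, then $G(t_{n_i})\le t_{n_{i+1}}<s$. Since there is no crossing pair, $G(t_{n_{i+1}})<t_{n_i}$. Therefore, the terms to the right of $s$ decrease to a limit $x$. Symmetrically, those to the left increase to a limit $y$. Passing to the limit along the indices $n_i$, we get $G(x)=y$ and $G(y)=x$. As $(y,x)$ is not a crossing pair, $x=y=s$. □

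These lemmas settle the two extreme ranges of $M$.

**Theorem 2.1.** If $M\le0$, then $(m,M)\in\mathscr R$. If $M\ge1$, then $(m,M)\notin\mathscr R$.

**Proof.** If $M\le0$, then (6) gives $G(x)\ge s$ for $x>s$. Also, $G(y)>y$ for $y<s$. So, $G(J)\subset J$, and there is no crossing pair.

If $M\ge1$, by inclusion it suffices to consider $L_{f'}\equiv M$. For $M=1$, take $f(t)=e^t-1$. Then, $G(t)=t-\sinh t$, and the two nonzero solutions of $\sinh t=2t$ form a cycle. For $M>1$, by (5), the derivative of $L_f$ with respect to $\log f'$ is at least $\min\{1,M-1\}$ while $0\le L_f\le1$. By (C3), $L_f$ takes the value $1$ at some point, where $G$ is undefined. □

**Remark 2.1.** The first assertion is essentially Theorem 2.1 of Ref. 4. A sequence started to the left of $s$ need not be increasing, as is stated there: for $t^2-1$ and $t_0=1/2$, we have $t_1=41/40$.

From now on, $0<M<1$, so that $q>1$ and $0<p\le q$. The method and the class are invariant under increasing affine changes of $t$ and under multiplication of $f$ by a positive constant. We therefore *normalize* $f$ by

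$$s=1,\qquad f'(1)=1,\qquad \rho(1)=1/p.$$

Then, $\rho(t)\le t/p$ for $t\ge1$, and $\rho(t)\ge t/p$ for $a<t\le1$. In particular, $a\le0$.

For $0\le\eta\le1\le\xi$, let $f_{\eta,\xi}$ be the normalized member of $\mathscr C(m,M)$ with $L_{f'}=m$ in $(\eta,\xi)$ and $L_{f'}=M$ elsewhere. It equals $(t^{p+1}-1)/(p+1)$ between $\eta$ and $\xi$. If $\eta=0$, its domain is $(0,\infty)$.

Let $g$ be the map (2) for $t^{q+1}-1$ on $(0,\infty)$. For $\theta>0$ and $\varepsilon\ge0$, define

$$X(\theta)=1+\frac qp(\theta-1),\qquad r=r(\varepsilon)=\left[\frac{q-p+p(q+1)\varepsilon}{q(p+1)}\right]^{1/(q+1)}, \tag{9}$$

$$\Phi(\varepsilon,\theta)=X(\theta)-S\left(\frac{q(\theta^{q+1}-r^{q+1})}{p(q+1)\theta^q},\frac\theta p\right)=X\big(r\,g(\theta/r)\big). \tag{10}$$

The last expression requires $r>0$, which fails only when $p=q$ and $\varepsilon=0$. Note that $r(1)=1$. Since $r^{q+1}$ is affine and increasing in $\varepsilon$, the function $\Phi$ is strictly increasing and concave in $\varepsilon$.

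Let $t=\zeta X(\theta)$, where either $\zeta=\xi$ and $\theta\ge1$, or $\zeta=\eta>0$ and $0<\theta\le1$. For $f=f_{\eta,\xi}$, integration gives

$$\rho(t)=\frac{\zeta\theta}{p},\qquad f'(t)=\zeta^p\theta^q,\qquad f(t)=\frac{q\,\zeta^{p+1}}{p(q+1)}\left[\theta^{q+1}-r(\zeta^{-p-1})^{q+1}\right].$$

Hence, for this function,

$$G(\zeta X(\theta))=T(\zeta,\theta):=\zeta\,\Phi(\zeta^{-p-1},\theta). \tag{11}$$

The next lemma shows that these functions produce the longest steps in the class.

**Lemma 2.3.** Let $f\in\mathscr C(m,M)$ be normalized, and let $0<y<1<x$.

(i) There are $\xi,\theta\in[1,x]$ with $x=\xi X(\theta)$ and $G(x)\ge T(\xi,\theta)$.

(ii) There are $\eta,\sigma\in[y,1]$ with $y=\eta X(\sigma)$ and $G(y)\le T(\eta,\sigma)$.

(iii) We have

$$G(y)<N(y):=\frac{py+y^{-p}}{p+1},\qquad G(y)\le1+\frac1{2p}+\frac{y^{-p}}{2(p+1)}.$$

**Proof.** The bounds on $\rho'$ give $1/p+(x-1)/q\le\rho(x)\le x/p$. So, we can choose $\xi\in[1,x]$ with $\rho(x)=\xi/p+(x-\xi)/q$. The same bounds give

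$$\rho(t)\le t/p\ \text{ in }[1,\xi],\qquad \rho(t)\le\xi/p+(t-\xi)/q\ \text{ in }[\xi,x].$$

The right-hand sides form the function $\rho$ of $f_{1,\xi}$, and equality holds at $x$. Now, (8), (7), and (11) yield (i), with $1\le\theta\le X(\theta)=x/\xi$.

Similarly, choose $\eta\in[y,1]$ with $\rho(y)=\eta/p+(y-\eta)/q$. Then,

$$\rho(t)\ge\eta/p+(t-\eta)/q\ \text{ in }[y,\eta],\qquad \rho(t)\ge t/p\ \text{ in }[\eta,1].$$

Comparison with $f_{\eta,1}$ yields (ii), with $1\ge\sigma\ge X(\sigma)=y/\eta$.

Finally, $\rho(t)\ge t/p$ and (8) give

$$|u(y)|\le\int_y^1(v/y)^p\,dv=\frac{y^{-p}-y}{p+1}=N(y)-y.$$

For $u<0$, we have $-S<|u|$ and $-S\le(|u|+\rho)/2$. As $\rho(y)\le1/p$, (iii) follows. □

## 3. Necessary and Sufficient Conditions for Convergence

We first decide when the iterates exist. For $f(t)=t^{q+1}-1$, we have $L_f=q(1-t^{-q-1})/(q+1)$ and $L_{f'}=M$. By (6), $g$ decreases strictly in $(0,t^*]$ and increases strictly in $[t^*,\infty)$, where

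$$t^*=q^{2/(q+1)}>1,\qquad \gamma:=g(t^*)=\frac{q^2+1}{2q^2}\,t^*<g(1)=1. \tag{12}$$

Put $r_0=r(0)$ and

$$\delta=\min_{\theta\ge1}\Phi(0,\theta),\qquad \omega=\min_{\theta\ge1}\Phi(1,\theta)=X(\gamma).$$

Then, $\delta<\omega<1$. Let $A$ and $B$ denote the left and right sides of (4), so that $B=q^q\gamma^{q+1}$. Since $r_0t^*\ge1$ if and only if $p\le q-1$, we obtain

$$\delta=\begin{cases}X(r_0\gamma)=\dfrac{q-p}{p}\left[(B/A)^{1/(q+1)}-1\right],&p\le q-1,\\[2mm] \Phi(0,1)=\dfrac{p}{2(p+1)},&p\ge q-1.\end{cases} \tag{13}$$

In particular, $\delta$ is continuous in $(p,q)$.

For $0<p<q$, we have $\partial_p\log A=1/(p+1)-q/(q-p)<0$. Moreover, $A=q^q>B$ at $p=0$, and $A=q<B$ at $p=q-1$. So, $A=B$ has a unique solution $p=P(q)\in(0,q-1)$, which is analytic in $q$. We set $\mu(M)=1-1/P(q)$. The three conditions (4), $\delta\ge0$, and $m\ge\mu(M)$ are then equivalent.

**Theorem 3.1.** For $0<M<1$, the pair $(m,M)$ belongs to $\mathscr E$ if and only if (4) holds.

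**Proof.** Suppose that $\delta\ge0$. By concavity,

$$\Phi(\varepsilon,\theta)\ge(1-\varepsilon)\delta+\varepsilon\omega,\qquad 0\le\varepsilon\le1,\quad\theta\ge1. \tag{14}$$

For normalized $f$ and $x>1$, Lemma 2.3(i) then gives $\xi\in[1,x]$ such that

$$G(x)\ge\delta\xi+(\omega-\delta)\xi^{-p}\ge\max\{\delta,\ \omega x^{-p}\}>0. \tag{15}$$

Since $a\le0$ and $G(y)>y$ for $y<1$, we get $G(J)\subset J$.

If $\delta<0$, choose $\theta\ge1$ with $\Phi(0,\theta)<0$. Then, $T(\xi,\theta)<0$ for large $\xi$. For $f_{0,\xi}$ and $t_0=\xi X(\theta)$, the first iterate leaves $J=(0,\infty)$. □

By inclusion, $P$ is nondecreasing. Furthermore, $P(4)<1<P(5)$, because

$$2\cdot3^4<4(17/8)^5,\qquad 2\cdot4^5>5(13/5)^6.$$

Being analytic and nonconstant, $P$ is strictly increasing. Let $q_0\in(4,5)$ be the solution of $P(q_0)=1$, and let $M_0=1-1/q_0$.

One more estimate is needed. Since $4(M-L)(1-M)\le(1-L)^2$, we have

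$$\frac{L^2(M-L)}{2(1-L)^2}\le\frac{qL^2}{8},\qquad 0\le L\le M. \tag{16}$$

By (6), it follows that $G'\ge-qM^2/8$ to the right of the root. Hence,

$$1-G(x)\le\kappa(x-1)\quad\text{for }x>1,\qquad \kappa=\frac{(q-1)^2}{8q}. \tag{17}$$

**Theorem 3.2.** Let $0<M<1$, and suppose that $m\le0$ or $M\le M_0$. Then, $(m,M)\in\mathscr R$ if and only if (4) holds.

**Proof.** Necessity follows from Theorem 3.1. If (4) holds, either hypothesis gives $P(q)\le1$. By inclusion, we may take $p=P(q)$. Then,

$$\delta=0,\qquad p\le1,\qquad q-p>1,\qquad q<5,\qquad \kappa<2/5.$$

We first bound $\omega$ from below. Put

$$b=\frac{p(q+1)}{q-p}=p\left(1+\frac{p+1}{q-p}\right)\le3.$$

We have $r_0^{-q-1}=1+b$, and $\delta=0$ means that $qr_0\gamma=q-p$. Therefore,

$$\omega=\frac{q-p}{p}\left(\frac1{r_0}-1\right)=\int_0^1(1+bv)^{-q/(q+1)}dv\ge\int_0^1(1+3v)^{-5/6}dv=2(2^{1/3}-1)>\frac{37}{72}.$$

The last inequality is equivalent to $2\cdot144^3>181^3$.

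Suppose that a normalized $f$ has a crossing pair $(y,x)$. By (15), $y\ge\omega x^{-p}\ge\omega/x>0$. The quantity $N(y)=y+\int_y^1(v/y)^p dv$ increases with $p$, so Lemma 2.3(iii) gives

$$x<N(y)\le(y+1/y)/2.$$

Together with (17), this yields

$$1-y\le\tfrac25(x-1)<\frac{(1-y)^2}{5y},$$

that is, $y<1/6$. But then

$$\omega\le xy<\frac{1+y^2}{2}<\frac{37}{72},$$

a contradiction. Lemma 2.2 completes the proof. □

**Remark 3.1.** The counterexample in Theorem 3.1 persists when the jump of $L_{f'}$ is smoothed on a short interval around $\xi$. So, Theorems 3.1 and 3.2 remain true if the class is restricted to $C^\infty$ functions.

## 4. Convergence When the Lower Bound Is Positive

For $M>M_0$, the existence of the iterates no longer implies their convergence. We start with an exact criterion.

**Theorem 4.1.** Let $0<M<1$, and assume (4). Then, $(m,M)\notin\mathscr R$ if and only if there are $\xi,\theta\ge1$ and $\eta,\sigma\in(0,1]$ such that

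$$T(\xi,\theta)\le\eta X(\sigma)<1<\xi X(\theta)\le T(\eta,\sigma). \tag{18}$$

In that case, the method has a two-cycle for $f_{\eta,\xi}$.

**Proof.** If $(m,M)\notin\mathscr R$, Theorem 3.1 and Lemma 2.2 give a normalized $f$ with a crossing pair $(y,x)$. By (15), $y>0$, and Lemma 2.3 gives (18). Conversely, by (11), a solution of (18) provides a crossing pair for $f_{\eta,\xi}$. □

The next two lemmas describe how crossing pairs appear and how they depend on the parameters.

**Lemma 4.1.** Assume (4) and $p\le q-1$. If some $\varepsilon\in(0,1]$, with $r=r(\varepsilon)$, satisfies

$$2(p+1)\,X(rt^*)\,X(r\gamma)^p<\varepsilon, \tag{19}$$

then $(m,M)\notin\mathscr R$. In particular, if $q>q_0$, then $(p,q)\notin\mathscr R$ for $p=P(q)$ and for all slightly larger $p$.

**Proof.** Take $f_{0,\xi}$ with $\xi^{-p-1}=\varepsilon$. Since $rt^*>1$, the points $x=\xi X(rt^*)>1$ and $y=\xi X(r\gamma)$ satisfy $G(x)=y>0$. Condition (19) reads $2(p+1)xy^p<1$. Thus, $y<1$, and (7) gives

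$$G(y)\ge y+\frac{|u(y)|}{2}=y+\frac{y^{-p}-y}{2(p+1)}>x.$$

So, $(y,x)$ is a crossing pair.

If $p=P(q)>1$, then $X(r_0\gamma)=0$, and the left side of (19) is $O(\varepsilon^p)$. Hence, (19) holds for a small $\varepsilon$. By continuity, it also holds for nearby $p$. □

**Lemma 4.2.** The following statements hold.

(i) Let $(p_n,q_n)\to(p,q)$, with $p>0$ and $q>1$, all these pairs satisfying (4). Suppose that, for each $n$, a normalized function of the corresponding class has a crossing pair $(y_n,x_n)$. If $\{x_n\}$ is bounded, then $(p,q)\notin\mathscr R$.

(ii) The complement of $\mathscr R$ is relatively closed in the set $1<p\le q$.

**Proof.** (i) By (15), $\{y_n\}$ is bounded away from zero. So, the parameters $\xi_n,\theta_n,\eta_n,\sigma_n$ of Lemma 2.3 lie in a compact subset of $(0,\infty)$. Along a subsequence, they converge to a solution of (18) with nonstrict inequalities. Let $x$ and $y$ be the corresponding limits of $x_n$ and $y_n$. Since $T(1,1)=1$, if one of $x,y$ equals $1$, then both do.

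It remains to exclude $x=y=1$. For a normalized function, $|L_f(t)|\le p(t-1)$ when $t>1$, and $|L_f(t)|\le p(N(t)-t)/t$ when $0<t<1$. By (6), there is then an interval around $1$, independent of $n$, in which $|G'|\le1/2$. It cannot contain both $x_n$ and $y_n$, because $G(y_n)-G(x_n)\ge x_n-y_n$. Thus, (18) holds.

(ii) Let pairs outside $\mathscr R$ converge to $(p,q)$, with $p>1$. If $\delta(p,q)\le0$, Theorem 3.1 or Lemma 4.1 shows that $(p,q)\notin\mathscr R$. If $\delta(p,q)>0$, then, for large $n$, condition (4) holds and there are crossing pairs $(y_n,x_n)$. By (15), eventually $y_n\ge\delta(p,q)/2$. By Lemma 2.3(iii), $\{x_n\}$ is bounded, and (i) applies. □

Next, we treat the diagonal $m=M$.

**Theorem 4.2.** There is $q_1\in(10,11)$ with the following property. For $q>1$, the method applied to $t^{q+1}-1$ converges for every $t_0>0$ if $q<q_1$, and has a two-cycle if $q\ge q_1$.

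**Proof.** In the variable $z=t^{q+1}$, the map $g$ becomes

$$h_q(z)=z\,w^{q+1},\qquad w=\frac{q(z+1/z)+2(q^2+q+1)}{2(q+1)(z+q)}>0.$$

Put $\beta=(z-1)/(z+q)\in(-1/q,1)$. Then,

$$1-w=\frac{1-1/z}{2(q+1)}+\frac\beta2=\frac\beta2\left(1+\frac1{1+q\beta}\right).$$

For fixed $z$, we get $(q+1)\partial_qw=1-w-\beta^2/2$, and hence

$$w\,\partial_q\log h_q(z)=E(w)-\beta^2/2,\qquad E(w)=w\log w+1-w.$$

*Case 1.* If $z>1$, then $\beta>0$ and $0<d:=1-w\le\beta(2+\beta)/(2+2\beta)$. So,

$$E(w)=\sum_{i\ge2}\frac{d^i}{i(i-1)}\le\frac{d^2(1+d)}2\le\frac{\beta^2}{2}\left[1-\frac{\beta^2(2-\beta^2)}{8(1+\beta)^3}\right]<\frac{\beta^2}2.$$

*Case 2.* If $z<1$, then $\beta<0$ and $w-1\ge|\beta|(1+|\beta|/2)$. So,

$$E(w)=\int_1^w\log v\,dv\ge\frac{(w-1)\log w}{2}\ge\frac{(w-1)^2}{w+1}\ge\frac{\beta^2(1+|\beta|/2)^2}{2+|\beta|+\beta^2/2}>\frac{\beta^2}2.$$

Thus, $h_q(z)$ decreases with $q$ for $z>1$ and increases with $q$ for $z<1$. A crossing pair therefore persists as $q$ increases. By Lemmas 2.2 and 4.2(ii), the values $q>1$ for which convergence fails form a relatively closed half-line, provided that there is one such value.

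For $q=11$, we have

$$h_{11}(121)=121(61/121)^{12}<1/30,\qquad h_{11}(1/30)>2^{12}/30>121.$$

So, there is a crossing pair for $q=11$ and for slightly smaller $q$.

For $q=10$, the function $h=h_{10}$ decreases in $(0,100]$ and has its global minimum at $100$. The following inequalities between rational numbers hold (see Table 1):

$$h(100)>0.054,\quad h(0.054)<50,\quad h(50)>1/16,\quad h(1/16)<26,$$

$$h(26)>1/10,\quad h(1/10)<7,\quad h(7)>1/3.$$

If $h(z_+)\le z_-<1<z_+\le h(z_-)$, applying them in order gives $1/3<z_-<z_+<7$. In that range, $-2<L_f<4/5$. Where $L_f\le0$, (6) gives $|g'|\le(4/9)(29/20)<1$. Where $L_f\ge0$, (16) gives $|g'|\le4/5$. This contradicts the inequality $g(y)-g(x)\ge x-y$ satisfied by a crossing pair. Hence, there is no crossing pair for $q=10$. □

**Table 1.** Rounded values of $h_{10}$.

| $z$ | 100 | 0.054 | 50 | 1/16 | 26 | 1/10 | 7 |
|---|---|---|---|---|---|---|---|
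| $h_{10}(z)$ | 0.05448 | 45.09 | 0.06575 | 25.70 | 0.1113 | 6.124 | 0.4853 |

We can now complete the description of $\mathscr R$. Put

$$M_1=1-\frac1{q_1},\qquad \Lambda=\frac{4(q_0-1)(q_0^2-1)}{q_0^2+1}.$$

**Theorem 4.3.** The following statements hold.

(i) If $M\ge M_1$, then $(m,M)\notin\mathscr R$.

(ii) If $M_0<M<M_1$, there is a largest value $\nu(M)$ of $m\in[\mu(M),M]$ for which (18) is solvable. It satisfies $\mu(M)<\nu(M)<M$, and $(m,M)\in\mathscr R$ if and only if $m>\nu(M)$.

(iii) As $M\downarrow M_0$,

$$\nu(M)-\mu(M)=\exp\left(-\frac{\log\Lambda+o(1)}{\mu(M)}\right).$$

**Proof.** Part (i) follows from Theorems 2.1 and 4.2 by inclusion.

For (ii), inclusion shows that the values of $m$ with $(m,M)\notin\mathscr R$ form an interval unbounded below. It extends beyond $\mu(M)>0$ by Lemma 4.1. It contains its right endpoint by Lemma 4.2(ii), and it excludes $M$ by Theorem 4.2. Theorem 4.1 identifies the endpoint.

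For (iii), let $q\downarrow q_0$, and let $p=1/(1-\nu(M))>P(q)>1$. For any fixed $p'\in(1,q_0)$, we have $(p',q_0)\in\mathscr R$ by Theorem 3.2. By Lemma 4.2(ii), $(p',q)\in\mathscr R$ for $q$ near $q_0$, and so $p<p'$. Therefore, $p\to1$ and $0<\delta=\delta(p,q)\to0$.

At $(p,q)=(1,q_0)$, we have $qr_0\gamma=q-p$. Also,

$$\partial_\varepsilon X(r\gamma)=\frac{qr\gamma}{q-p+p(q+1)\varepsilon}.$$

Using (12), we deduce that, as $q\downarrow q_0$ and $\varepsilon\to0$,

$$X(r\gamma)=\delta+(1+o(1))\varepsilon,\qquad X(rt^*)\to\Lambda/4. \tag{20}$$

We claim that $\delta^{p-1}\to1/\Lambda$.

By the maximality of $\nu(M)$, inequality (19) fails for every $\varepsilon\in(0,1]$, since otherwise it would hold for a larger $p$. Taking $\varepsilon=K\delta$ with $K>0$ fixed, we get from (20) that

$$(\Lambda+o(1))(K+1)\,\delta^{p-1}\ge K.$$

As $K$ is arbitrary, $\liminf\delta^{p-1}\ge1/\Lambda$.

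For the opposite bound, take a crossing pair $(y,x)$ of a normalized function at $(p,q)$. Since $(1,q_0)\in\mathscr R$, Lemma 4.2(i) forces $x\to\infty$. By Lemma 2.3(iii),

$$y\to0,\qquad xy^p\le1/4+o(1).$$

Write $x=\xi X(\theta)$ as in Lemma 2.3(i), and put $\varepsilon=\xi^{-p-1}$ and $\Phi=\Phi(\varepsilon,\theta)$. Then, $\Phi\le y/\xi\to0$, and $\varepsilon\to0$ by (14).

By (10) and (20), $g(\theta/r)-\gamma\to0$. The function $g$ depends continuously on $q$ and is strictly monotone on each side of $t^*$. So, $\theta/r-t^*\to0$, and $X(\theta)\to\Lambda/4$. Moreover, $\Phi\ge\delta$ and $\Phi\ge X(r\gamma)\ge(1+o(1))\varepsilon$. Consequently,

$$\frac14+o(1)\ge xy^p\ge\frac{X(\theta)\,\Phi^p}{\varepsilon}\ge\left(\frac\Lambda4+o(1)\right)\delta^{p-1},$$

which proves the claim.

By (13), $\partial_p\delta>0$ at $(1,q_0)$, so $\delta/(p-P(q))$ has a positive limit. Hence,

$$(p-1)\log(p-P(q))\to-\log\Lambda<0.$$

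In particular, $p-P(q)=o(p-1)$. It follows that $\mu(M)\sim p-1$ and $\nu(M)-\mu(M)\sim p-P(q)$, which gives (iii). □

**Remark 4.1.** There is also a simple sufficient test in case (III). Assume (4), and let $c\in(0,1)$ be a lower bound of $\delta\xi+(\omega-\delta)\xi^{-p}$ for $\xi\ge1$. If

$$\kappa\,(N(c)-1)\le1-c, \tag{21}$$

then $(m,M)\in\mathscr R$. Indeed, a crossing pair would satisfy $y\ge c$ by (15). Then, (17), Lemma 2.3(iii), and the convexity of $N$ would give

$$1-y<\kappa(N(y)-1)\le\kappa(1-y)\frac{N(c)-1}{1-c}\le1-y.$$

## 5. Numerical Results

The examples below illustrate the preceding theorems. Decimal values are rounded.

**Example 5.1.** Solving the equality in (4), we obtain

$$q_0\approx4.2045,\qquad M_0\approx0.7622,\qquad \Lambda\approx11.4,$$

and the values in Table 2. In particular, $(-2/3,2/3)$ and $(0,3/4)$ belong to $\mathscr R$. The largest $c$ with $(-c,c)\in\mathscr R$ is approximately $0.686$.

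**Table 2.** Boundary of $\mathscr E$, which is also that of $\mathscr R$ for $M\le M_0$.

| $M$ | 1/3 | 1/2 | 2/3 | 3/4 | $M_0$ | 4/5 | 9/10 |
|---|---|---|---|---|---|---|---|
| $\mu(M)$ | −16.71 | −4.48 | −0.91 | −0.09 | 0 | 0.25 | 0.72 |

For $(m,M)=(1/2,4/5)$, we have $p=2$, $q=5$, $\delta\approx0.200$, and $\omega\approx0.723$. We can take $c=1/2$ in Remark 4.1, and (21) reads $4/15\le1/2$. Thus, $\nu(4/5)<1/2$.

**Example 5.2.** Consider $f(t)=t^n-R$, with $R>0$ and $n\ge2$ an integer. Here, $q=n-1$. By Theorems 2.1 and 4.2, the sequence (2) converges to $R^{1/n}$ for every $t_0>0$ if and only if $n\le11$. For each $n\ge12$, there is a two-cycle. The equation $t^4=1/2$ was treated in Example 5.2 of Ref. 4 on an interval contained in $[0.73,1.19]$.

**Example 5.3.** Let $f$ be a polynomial of degree $d$, $2\le d\le5$, with positive leading coefficient. Suppose that the zeros $a_1\le\dots\le a_{d-1}=a$ of $f'$ are real and that $f(a)<0$. For $t>a$,

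$$1-L_{f'}(t)=\frac{\sum_i(t-a_i)^{-2}}{\left[\sum_i(t-a_i)^{-1}\right]^2}\in\left[\frac1{d-1},\,1\right].$$

So, the restriction of $f$ to $(a,\infty)$ belongs to $\mathscr C(0,3/4)$. The method converges to the largest real zero of $f$ from every $t_0>a$, although $L_f$ is unbounded on this interval.

**Example 5.4.** Take $m=0$ and $M=4/5$. The comparison function $f_{0,10}$ is

$$f(t)=\begin{cases}(t^2-1)/2,&0<t\le10,\\[1mm] \dfrac{99}{2}+\dfrac{250}{3}\left[\left(\dfrac{t+40}{50}\right)^6-1\right],&t\ge10.\end{cases}$$

Starting from $t_0=30$, we get $t_1\approx-1.60$, beyond the critical point $t=0$. On the other hand, by Theorems 2.1 and 4.2, every constant value of $L_{f'}$ in $[0,4/5]$ gives global convergence. The failure is therefore caused by the variation of $L_{f'}$.
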